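# PSPACE-completeness of the periodic lot sizing problem with constant capacity and equal length step-wise linear costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the single-item lot sizing problem with a constant capacity $P$, a constant batch size $B$, a setup cost and a fixed cost per batch. In the absence of speculative motives, Akbalik and Rapine solve it in time $\mathcal O(T^6)$ over $T$ periods. We consider the periodic version, where one season is repeated indefinitely and the average cost per season is minimized. Numbers are given in binary. We prove that this version is PSPACE-complete. The result holds with a constant cost per batch, a constant linear holding cost, no unit production cost and $3B<P<4B$, so that only the demands and the setup costs depend on the period. If the cost per batch may also depend on the period, the problem is PSPACE-complete without capacity, and with $P$ a multiple of $B$. All three results extend to a finite horizon of identical seasons whose number is given in binary.

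**keywords:** Single-item capacitated lot sizing, step-wise costs, periodic demand, computational complexity, PSPACE-completeness.

## 1 Introduction

We consider the single-item capacitated lot sizing problem with step-wise production costs (CLSP-SW). A plant of constant capacity $P$ must meet known demands without backlogging. It pays a setup cost in each production period, a fixed cost for each batch or vehicle of size $B$, and a holding cost. Akbalik and Rapine (n.d.) solve this problem when batch and unit costs do not increase over time. Their algorithms run in time $\mathcal O(T^3)$ without capacity, $\mathcal O(T^4)$ when $P$ is a multiple of $B$, and $\mathcal O(T^6)$ in general.

A plant supplying a warehouse often faces the same weekly or yearly pattern, with no natural last period. One then looks for the best planning to repeat. Solving a single season is not enough, since a leftover carried from season to season may eventually save a vehicle. Without batches and capacity, Graves and Orlin (1985) find an optimal infinite planning in polynomial time. A finite horizon of CLSP-SW decomposes into subplans much as in the classical model, so one may expect a similar algorithm for step-wise costs.

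We show that there is none unless P = PSPACE. Our main result, Theorem 2, is that the periodic problem is PSPACE-complete under the assumptions of the $\mathcal O(T^6)$ algorithm. In the hard instances the capacity, the batch size, the cost per batch and the holding cost are constant, and at most four batches fit in a period. Hence, unless NP = PSPACE, optimal plannings do not even have short descriptions whose feasibility and cost can be checked in polynomial time. The hardness relies on large numbers, as the problem has a pseudo-polynomial algorithm.

The proof uses the leftover inventory as the memory of a computation. The model gives very little control over this memory. It has no storage limit, its holding cost is linear, and its production costs involve only the two sizes $B$ and $P$. We build instances in which a good planning lets the inventory rise, and then fall, over exponentially many seasons. Each rise and fall executes one instruction.

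Section 2 reviews related work and Section 3 defines the problem. Section 4 proves membership in PSPACE and introduces the auxiliary problem used in the reductions. Section 5 treats uncapacitated production with period-dependent batch costs. Section 6 treats constant capacities and contains the main result. Section 7 summarizes the results and the cases left open.

## 2 State of the art

We first discuss finite horizons, then periodic problems and the work on counter systems from which we borrow.

Wagner and Whitin (1958) solve the uncapacitated problem, and Florian and Klein (1971) the constant capacitated problem with concave costs. Fixed costs per batch are studied by Lippman (1969) and by Pochet and Wolsey (1993). Li et al. (2004) combine them with setup costs, and Akbalik and Rapine (n.d., 2012) add a constant capacity. Koca et al. (2014) give a polynomial algorithm for piecewise concave costs with a fixed number of stationary breakpoints. Mehiri et al. (2026) explain many polynomial cases by the low additive dimension of the production bounds.

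The classical hardness results use sizes that vary over time. Florian et al. (1980) prove NP-hardness with time-dependent capacities, and Akbalik and Rapine (2013) with time-dependent batch sizes. Both sizes are constant in our instances. Brahimi et al. (2017) survey the single-item literature.

For periodic data, the closest work is that of Graves and Orlin (1980, 1985). They interpret the infinite horizon Wagner-Whitin problem as a minimum cost-to-time ratio circuit problem, and obtain polynomial algorithms for fixed-charge and linear costs. Orlin (1981) shows that the periodic versions of many NP-complete problems are PSPACE-complete. In our main result, the finite problem is polynomial.

Fearnley and Jurdziński (2015) prove that reachability in bounded one-counter automata is PSPACE-complete. We take two ideas from them. Several counters are stored as the digits of one integer, of which only the leading ones are tested. The consistency of the choices made in a quantified formula is checked afterwards, by counting them. Bouyer et al. (2018) study the minimization of the average value of a nonnegative counter. For one player, they prove PSPACE-completeness when the counter has an upper bound, and NP-hardness and membership in PSPACE when it has none. The auxiliary problem of Section 4.2 is a variant of the latter problem. Since our inventory has no upper bound, we include a full proof of its hardness.

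## 3 Problem formulation

A *season* consists of $n$ periods, and all data are repeated with period $n$. The demands $d_t$ are nonnegative integers, with total $D>0$ over a season. The batch size $B$ and the capacity $P$ are positive integers, and $P=+\infty$ is allowed.

**Production.** Producing $x$ units in period $t$ costs
$$p_t(x)=p_t^f\,\mathbf 1_{\{x>0\}}+p_t^b\lceil x/B\rceil+p_t^u x,$$
with nonnegative rational coefficients. We write $\varepsilon(x)=B\lceil x/B\rceil-x$ for the empty space in the last batch.

**Storage.** The stock $s_t$ entering period $t$ costs $h_ts_t$, where $h_t>0$ is rational.

A *periodic planning of length $k$* is a pair of integer sequences $(x_t,s_t)$ of period $kn$ such that
$$s_{t+1}=s_t+x_t-d_t,\qquad 0\le x_t\le P,\qquad s_t\ge0 .$$
Its average cost is $\frac1k\sum_{t=1}^{kn}(p_t(x_t)+h_ts_t)$. Real quantities would not give a lower cost, because fixing the numbers of batches leaves a minimum cost flow problem with integer data.

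**Definition 1 (Periodic CLSP-SW).** *Given one season and a rational $\lambda>0$, all in binary, decide whether some periodic planning has average cost less than $\lambda$.*

**Example 1.** *Take $n=1$, $d=B-1$, $p^b=B^2$ and $h=1$, with no capacity and no other cost. Lot-for-lot production costs $B^2$ per period. Producing a full batch in $B-1$ consecutive periods and then skipping one period costs $B^2-B+(B-1)/2$ on average, which is less. A planning of length $k$ that beats lot-for-lot uses at most $k-1$ batches. Thus $(k-1)B\ge k(B-1)$, that is $k\ge B$. Optimal plannings can therefore be exponentially longer than the input.*

Our reductions all have $p^u_t=0$ and $h_t=1$. Consider a group of $L$ consecutive periods with entering stock $s$, and let $j_t$ be the number of periods of the group that follow $t$. The holding cost of the group is then
$$\sum_t s_t=Ls+\sum_t j_t(x_t-d_t).\tag{1}$$

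## 4 Preliminary properties

### 4.1 Negative cycles

Graphs are directed and have arc costs. They may be infinite and have parallel arcs. A *cycle* is a closed walk, and it is *simple* if it repeats no vertex.

**Definition 2 (Credit).** *A number $\nu$ is a credit of a graph if there are numbers $\nu_v\ge0$, of sum at most $\nu$, such that every arc leaving a vertex $v$ costs at least $-\nu_v$.*

**Property 1.** *Let $\nu$ be a credit of a graph. If the graph has a negative cycle, it has a negative simple cycle, and every arc of a negative simple cycle costs less than $\nu$. Otherwise every walk costs at least $-\nu$.*

**Proof.** A cycle decomposes into simple cycles, and a walk into simple cycles and a simple path. The arcs of a simple cycle or path leave distinct vertices, so any subset of them costs at least $-\nu$ in total. All the statements follow. □

Given a *potential* $\pi$ on the vertices, the *reduced cost* of an arc from $v$ to $v'$ is its cost plus $\pi(v')-\pi(v)$. Passing to reduced costs does not change the cost of a cycle.

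The *season graph* has a vertex for each stock $s\ge0$. It has an arc from $s$ to $s'$ for each feasible production schedule of one season with these initial and final stocks. The arc costs the cost of the schedule minus $\lambda$. Periodic CLSP-SW asks whether this graph has a negative cycle.

**Property 2.** *Scale the costs and $\lambda$ to integers, and let $\Lambda=(\lambda+1)(\lambda+D)$. A negative simple cycle of the season graph visits only stocks less than $\Lambda$. Periodic CLSP-SW belongs to PSPACE.*

**Proof.** An arc leaving $s$ costs at least $\max(s-D,0)-\lambda$. Hence $\lambda(\lambda+D)$ is a credit, and Property 1 gives $s<\Lambda$. A negative simple cycle therefore has at most $\Lambda$ arcs. It can be guessed arc by arc in polynomial space, and NPSPACE = PSPACE (Savitch 1970). □

The bound $\Lambda$ also gives a pseudo-polynomial algorithm for integer data. Moreover, by the last statement of Property 1, if no periodic planning has average cost below $\lambda$, then no infinite planning has long-run average cost below $\lambda$.

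### 4.2 Stock machines

**Definition 3 (Stock machine).** *A stock machine has finitely many states and rules. A rule $e$ is written $(q,g)\to(q',g')$, where $q,q'$ are states and $g,g'\ge0$ are integers. It has an integer weight $w_e\ge1$ and an integer constant $c_e$. The graph of the machine has, for each rule and each integer remainder $z\ge0$, an arc*
$$(q,\,g+z)\longrightarrow(q',\,g'+z)\quad\text{of cost } w_ez+c_e .$$
*The machine is plain if it has one state and all its weights are 1. Its rules are then written $(g_e,g'_e,c_e)$.*

Rule $e$ gives at most $|c_e|$ negative arcs, each of cost at least $-|c_e|$. Thus $\sum_ec_e^2$ is a credit.

**Proposition 1.** *It is PSPACE-hard to decide whether a plain machine, given in binary, has a negative cycle.*

**Proof.** We start from a formula $Q_1v_1\cdots Q_Mv_M\,\Phi$, where $\Phi$ is a conjunction of $J$ clauses. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973).

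*Step 1: a program with counters.* Variable $v_i$ has three counters: counter $3i-3$ is a flag, counter $3i-2$ belongs to the literal $v_i$, and counter $3i-1$ belongs to $\neg v_i$. There are three instructions. The instruction inc$(j)$ adds one to counter $j$. The instruction dec$(j)$ subtracts one from it, and is legal if it is positive. The instruction test$(j)$ is legal if all counters of index at least $j$ are zero.

The program is the following nondeterministic flow chart, where a star means any number of repetitions.

- From *start*, execute test$(0)$ and go to *leaf*.
- From *leaf*, increment for each clause the counter of one of its literals, and go to $\mathrm{ret}_M$.
- From $\mathrm{ret}_i$ with $i\ge1$, take one of two branches:
  - the true branch is test$(3i-1)$, dec$(3i-2)^*$, test$(3i-2)$;
  - the false branch is test$(3i)$, dec$(3i-1)^*$, test$(3i-2)$.
- If $v_i$ is existential, both branches lead to $\mathrm{ret}_{i-1}$.
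- If $v_i$ is universal, the true branch continues with test$(3i-3)$, inc$(3i-3)$ and leads to *leaf*. The false branch continues with dec$(3i-3)$ and leads to $\mathrm{ret}_{i-1}$.
- From $\mathrm{ret}_0$, a *reward* step leads to *start*.

An *$i$-call* is a legal execution that begins at *leaf*, with the counters of index at least $3i-3$ equal to zero, and ends on first reaching $\mathrm{ret}_{i-1}$. An $(M+1)$-call is one pass through the clauses. If $v_i$ is existential, an $i$-call is an $(i+1)$-call followed by either branch. If $v_i$ is universal, the flag forces an $(i+1)$-call, the true branch, a second $(i+1)$-call and the false branch. The true branch can be passed exactly when the preceding call did not increment $\neg v_i$. The false branch can be passed exactly when it did not increment $v_i$.

Fix values for $v_1,\dots,v_{i-1}$. By downward induction on $i$, the remaining formula is true if and only if some $i$-call increments no false literal of these variables. So the whole formula is true if and only if a legal execution leads from *start*, with zero counters, to $\mathrm{ret}_0$. The counters are then zero again.

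Before its first reward, a legal execution from *start* visits *leaf* at most $2^M$ times. It has no more decrements than increments. It thus has at most $N=2^M(2J+4M)+2$ steps, reward included.

*Step 2: a machine with weights.* Let $R=N^2+1$ and $W=R^{3M+1}$. The states are the nodes of the flow chart, and counter $j$ is the digit of $R^j$ in the stock. The steps become the following rules.

| Step | $g$ | $g'$ | Weight | Constant |
|---|---|---|---|---|
| inc$(j)$ | $0$ | $R^j$ | $1$ | $0$ |
| dec$(j)$ | $R^j$ | $0$ | $1$ | $0$ |
| test$(j)$ | $0$ | $0$ | $W/R^j$ | $0$ |
| reward | $0$ | $0$ | $1$ | $-W$ |

In a legal execution the counters sum to at most $N$. The stock is then at most $NR^{3M-1}$, and at most $NR^{j-1}$ at a test$(j)$. Every step has $w_ez\le NW/R$. A true formula therefore gives a cycle of cost at most $N^2W/R-W<0$.

Conversely, a negative cycle contains a negative portion that runs from *start* through the next reward. Every step of this portion has $w_ez<W$, so each test$(j)$ is made with a stock less than $R^j$. In particular the initial stock is zero.

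We check by induction that the portion is a legal execution. As long as it is legal, the counters are less than $R$ and are the digits of the stock. A test$(j)$ with stock less than $R^j$ is then legal. A dec$(j)$ always follows a test$(j+1)$ or a dec$(j)$, so the higher digits are zero, and the condition that the stock is at least $R^j$ makes it legal. Hence the formula is true.

*Step 3: removing the weights.* Let $\nu=\sum_e c_e^2$ and $U=\nu+\max_e|c_e|$. Consider a rule $(q,g)\to(q',g')$ of weight $w>1$ and constant $c$. Here $w\ge R$, so $\tau=w-2$ is positive. Replace the rule by three rules of weight 1, using a new state $q''$:
$$\begin{array}{ll}
(q,g)\to(q'',\tau U)&\text{with constant } c+U\tau(\tau-1)/2,\\
(q'',U)\to(q'',0)&\text{with constant } -U(\tau-1),\\
(q'',0)\to(q',g')&\text{with constant } 0 .
\end{array}$$
A passage through $q''$ that starts with remainder $z$ and uses the second rule $i$ times requires $z\ge(i-\tau)U$. Its total cost is
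$$c+(i+2)z+U(\tau-i)(\tau+i+1)/2 .$$
For $i=\tau$, the passage has the endpoints and the cost of the original arc. For $i<\tau$, it costs at least $c+U$. For $i>\tau$, it costs at least $c+U(i-\tau)(i-\tau+3)/2\ge c+U$.

No cycle stays in $q''$. Contracting the passages thus gives the original graph, with additional arcs of cost at least $\nu$. By Property 1, the existence of a negative cycle is unchanged.

*Step 4: removing the states.* For the new rules, let $Z=\sum_ec_e^2+\max_e|c_e|$, and let $V$ exceed $Z$ plus the largest $g$ or $g'$. Number the states $0,1,2,\dots$. Replace $(q,g)\to(q',g')$ by the plain rule $(qV+g,\,q'V+g',\,c_e)$. Every cycle gives a cycle of the plain machine with the same cost.

Conversely, all remainders in a negative simple cycle of the plain machine are less than $Z$, by Property 1. The quotient of the stock by $V$ is then both the final state of one rule and the initial state of the next. So the cycle comes from the machine with states. □

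From now on we fix a plain machine with $m$ rules. We may assume that some $g_e$ is zero, by adding the rule $(0,0,0)$. We may also assume that all $g_e$ and $g'_e$ are even, by doubling all the data. Indeed, the even stocks then form a copy of the graph with doubled costs, and the odd stocks form a copy with still larger costs. We set
$$\Gamma=m+\sum_e(g_e+g'_e+c_e^2).$$
Our reductions reproduce the weights only approximately. The next property shows that this is enough.

**Property 3.** *Let $\mu>12\Gamma^3$ and $\mu\le\ell_e\le\mu+2\Gamma$ for all $e$. Call $\ell_ez+\mu c_e$ the perturbed cost of an arc. A cycle of negative perturbed cost is negative. If the machine has a negative cycle, it has a cycle of negative perturbed cost in which all remainders are less than $2\Gamma$.*

**Proof.** The first statement follows from $\ell_ez+\mu c_e\ge\mu(z+c_e)$. Since $\Gamma$ is a credit, a negative simple cycle has remainders less than $2\Gamma$ and stocks less than $3\Gamma$. It has at most $3\Gamma$ arcs and costs at most $-1$. Its perturbed cost is at most $-\mu+2\Gamma\cdot2\Gamma\cdot3\Gamma<0$. □

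## 5 PSPACE-completeness for uncapacitated production

**Theorem 1.** *Periodic CLSP-SW is PSPACE-complete with $P=+\infty$, a constant holding cost and no unit production cost, when the demands, setup costs and batch costs depend on the period.*

Each period of the season represents a rule. Its two fixed costs are chosen so that an order placed in it should last a prescribed number $\ell_e$ of seasons. This duration shifts the stock modulo $B$ by $g'_e-g_e$.

**Proof.** Membership is Property 2. Number the rules so that $0=g_1\le\dots\le g_m$, and set
$$n=m,\quad B=20\Gamma^3,\quad D=B^2-1,\quad \mu=B-\Gamma,\quad \Omega=8B^2D^2,$$
$$\ell_e=B+g'_e-g_e,\qquad \rho_e=2B-\ell_e,\qquad K_e=D\ell_e^2/2-\ell_eg_e+\mu c_e>0 .$$
Choose demands of total $D$ such that the demand preceding period $e$ in the season is $g_e$. With $j_e=n-e$, let
$$p^f_e=nK_e,\qquad p^b_e=B\big(n(\Omega+\rho_e)-j_e\big),\qquad \lambda=n\big(\Omega+2B-\tfrac12\big)D-\sum_ej_ed_e .$$
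Apply (1) to an arc of the season graph from $s$ to $s'$, divide by $n$, and drop the term $\Omega(s'-s)$, which cancels along cycles. The cost becomes
$$s-\big(2B-\tfrac12\big)D+\sum_{e:\,x_e>0}\Big(K_e+\rho_ex_e+\frac{p^b_e}{nB}\,\varepsilon(x_e)\Big).\tag{2}$$

*Cost of an order.* Consider a periodic planning with only full batches. For an order of size $x$ in period $e$, let $z$ be its entering stock and let $y=g_e+z$. Suppose that the next order comes $\ell\ge0$ seasons later, and define $y'$ for it in the same way. Then $x=\ell D+y'-y$, so
$$y'\equiv y+\ell\pmod B.\tag{3}$$
The $\ell$ seasons that begin between these two orders have initial stocks $y'+(\ell-1)D,\dots,y'+D,y'$. The part of (2) charged to the order is therefore
$$K_e+\rho_e(\ell D+y'-y)+\ell y'+D\ell(\ell-1)/2-\big(2B-\tfrac12\big)D\ell .$$
After dropping the term $2B(y'-y)$, which also cancels along cycles, this equals
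$$\ell_ez+\mu c_e+\tfrac D2(\ell-\ell_e)^2+(\ell-\ell_e)y'.\tag{4}$$

*From the machine to a planning.* Suppose that the machine has a negative cycle, and take the cycle given by Property 3. For each of its arcs, of rule $e$, place an order in period $e$ with $\ell=\ell_e$. Its size $\ell_eD+g'_e-g_e=\ell_eB^2-B$ is a positive multiple of $B$, and it takes $y=g_e+z$ to $y'=g'_e+z$. The planning is feasible, and the sum of (4) is the perturbed cost of the cycle, which is negative.

*From a planning to the machine.* Suppose that the season graph has a negative cycle. The costs (2) have credit $4B^2D^2$, and $p_e^b/(nB)\ge\Omega$. By Property 1, some negative cycle has only full batches. Take a cheapest planning of the same length with only full batches.

Each of its orders has an entering stock less than $B$. Suppose that some order does not. If it is the only order of the cycle, all stocks can be lowered by $B$. Otherwise we can move one batch to it from the preceding order, and we can also move all its batches to the preceding order. Apart from setups, which can only disappear, the cost is linear in the number of batches moved. Either the first move lowers the cost, or the second saves a setup without raising the other costs. Both contradict minimality.

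We obtain a negative cycle in the graph with vertices $0\le y<2B$, arcs given by (3) with $z=y-g_e\ge0$, and costs (4). In this graph, an arc with $\ell\ne\ell_e$ costs at least $D/2-2B-\mu\Gamma\ge\mu\Gamma$. The other arcs cost at least $\mu(z+c_e)$, so $\mu\Gamma$ is a credit.

A negative simple cycle thus has $\ell=\ell_e$ and $z<2\Gamma$ on every arc. Both $y'$ and $g'_e+z$ then lie in $[0,3\Gamma)$, and they are congruent modulo $B$ by (3). They are equal, so the cycle is a cycle of the machine with negative perturbed cost. Property 3 concludes the proof. □

## 6 PSPACE-completeness for constant capacitated production

### 6.1 Case with $P$ multiple of $B$

**Corollary 1.** *Theorem 1 also holds with a finite capacity $P$ that is a multiple of $B$.*

**Proof.** Add the capacity $P=2B^3$ to the instance above. The planning built from a cycle of the machine remains feasible, and no new planning is created. □

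### 6.2 General case

The previous reduction relies on differences between batch costs and on very large orders. Neither is needed when $B$ does not divide $P$.

**Theorem 2.** *Periodic CLSP-SW is PSPACE-complete with $3B<P<4B$, a constant cost per batch, a constant holding cost and no unit production cost. Only the demands and the setup costs depend on the period.*

The season is made of two blocks, each with a demand slightly below $3B$. Producing $3B$ in each block makes the inventory rise slowly. Producing $2B$ and $P$ in turn makes it fall slowly, because $P$ is slightly below $4B$. Turning from the first regime to the second is expensive. The turn pays off only just above certain heights $\varphi_e$, where the stock allows production to wait for a later period. Choosing the height $\varphi_e$ will amount to applying rule $e$.

**The instance.** Set
$$a=1000\Gamma^3,\quad u=a+1,\quad r=2(a+u),\quad B=1000a^3,\quad P=4B-r,\quad L=1000m,$$
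$$\mu=4a-\Gamma,\qquad \ell_e=4a+g'_e-g_e,\qquad \varphi_e=g_e+\ell_eu,\qquad \omega=\tfrac1a+\tfrac1u .$$
Each $\ell_e$ is even. Number the rules so that $\varphi_1\le\dots\le\varphi_m$. Define
$$F(\theta)=\tfrac12\theta(6a^2-\theta),\qquad S_e=\omega\big(F(\varphi_e)-F(g_e)+\mu uc_e\big),$$
$$\alpha(\theta)=\frac{F(\theta)-F(\theta+u)}u=\theta-3a^2+\frac u2,\qquad
\delta(\theta)=\frac{F(\theta-a)-F(\theta)}a=\theta-3a^2-\frac a2 .$$
The choice of $a$ gives the estimates
$$\begin{gathered}
3.9a^2\le\varphi_e\le4.1a^2,\qquad |F(g_e)-\mu uc_e|\le8a^2\Gamma,\qquad S_e\ge7a^3,\\
-4a^2\le\alpha(0),\,\delta(0)\le0,\qquad 4a^3\le a^2r\le5a^3,\qquad 1/a\le\omega\le2/a .
\end{gathered}\tag{5}$$

The season consists of blocks 1 and 2. Each has $L$ periods and total demand $3B-u$. Let $j_t$ be the number of periods that follow $t$ in its block, and put
$$o_1=2B-r,\qquad o_2=B-r/2 .$$
The cost per batch is $p^b=La^2B$. The setup cost is $p_t^f=LK_t$, with $K_t$ given in Table 1.

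*Table 1: Periods of the two blocks.*

| Period | Block | $j_t$ | Threshold | $K_t$ |
|---|---|---|---|---|
| early | 1 and 2 | $L/10$ | $0$ | $2.2B+\alpha(0)$ |
| rule $e$ | 1 | $m+1-e$ | $\varphi_e$ | $2.5B+\delta(0)+S_e-j_tP/L$ |
| late | 1 | $0$ | $o_1$ | $2.5B-o_1+\delta(0)$ |
| late | 2 | $0$ | $o_2$ | $2.5B-o_2+\delta(0)-a^2r$ |
| unnamed (all others) | 1 and 2 | | | $3B$ |

The thresholds are nondecreasing along each block and are less than $3B-u$. We can thus choose nonnegative integer demands such that the demand preceding each named period in its block equals its threshold. Since $mP/L\le4a^3$, the estimates (5) give
$$K_t\ge2.5B+2a^3\ \text{(rule)},\qquad K_t\ge2.15B\ \text{(early)},\qquad K_t\ge0.45B\ \text{(late)}.\tag{6}$$
Finally, let $\lambda=2L\big(2.5B+a^2(3B-u)\big)-\sum_{t=1}^{2L}j_td_t$. The instance is built in polynomial time.

**The block graph.** Its vertices are the pairs $(i,s)$, where $s$ is a stock entering block $i$. Each feasible schedule of block $i$ gives an arc from $(i,s)$ to $(3-i,s')$, where $s'$ is its final stock. We give this arc the cost
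$$C=s-2.5B+\sum_{t:\,x_t>0}\Big(K_t+\frac{j_t}Lx_t+a^2\varepsilon(x_t)\Big).\tag{7}$$
We have $p^b\lceil x/B\rceil=La^2(x+\varepsilon(x))$. By (1), the total cost of a periodic planning of length $k$, minus $k\lambda$, is $L$ times the sum of (7) over its blocks. It remains to prove that the block graph has a negative cycle if and only if the machine has one.

**Definition 4 (Heights and regular arcs).** *A vertex $(i,s)$ with $s<o_i$ is low, and its height is $s$. A vertex with $s\ge o_i$ is high, and its height is $s-o_i$. An arc is regular if its tail has height $\theta<B/5$ and it consists of a single production listed in Table 2.*

*Table 2: Regular arcs.*

| Arc | Block | Period | Quantity | Tail | Head | Cost $C$ |
|---|---|---|---|---|---|---|
| climb | 1 or 2 | early | $3B$ | low, $\theta$ | low, $\theta+u$ | $\alpha(\theta)$ |
| turn $e$ | 1 | rule $e$ | $P$ | low, $\theta\ge\varphi_e$ | high, $\theta-a$ | $\delta(\theta)+S_e+a^2r$ |
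| descent | 1 | late | $2B$ | high, $\theta\ge a$ | high, $\theta-a$ | $\delta(\theta)$ |
| descent | 2 | late | $P$ | high, $\theta\ge a$ | high, $\theta-a$ | $\delta(\theta)$ |
| landing | 2 | late | $2B$ | high, $\theta\ge a$ | low, $\theta-a$ | $\delta(\theta)-a^2r$ |

The heads follow from $s'=s+x-3B+u$. The costs follow from (7) and $\varepsilon(P)=r$.

**Reduced costs.** Let
$$\bar F(\theta)=F(\min(\theta,5a^2)),\qquad \psi(\theta)=\min\big(\max(\theta-B/4,\,0),\,25a^3\big).$$
At a vertex of height $\theta$, define the potential
$$\pi=\begin{cases}\psi(\theta)+\bar F(\theta)/u&\text{if the vertex is low,}\\ \psi(\theta)-\bar F(\theta)/a-a^2r&\text{if the vertex is high.}\end{cases}$$
For $\theta\ge0$ we have $0\le\bar F\le4.5a^4$, and the slope of $\bar F$ is at most $3a^2$ in absolute value. Hence
$$-9.5a^3\le\pi\le29.5a^3,\qquad \pi(i,s-1)\ge\pi(i,s)-(3a+1).\tag{8}$$
The second inequality also holds at $s=o_i$, where $\pi(i,s)<0\le\pi(i,s-1)$. We write $\hat C$ for the reduced cost.

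**Property 4.** *Climbs and descents have $\hat C\ge0$. A turn $e$ from height $\theta$ has*
$$\hat C\ \ge\ S_e-\omega\bar F(\theta)\ \ge\ \omega a^2\big(0.9\min(\theta-\varphi_e,a)-8\Gamma\big)\ \ge\ -16a\Gamma .$$
*A landing whose head has height $y$ has*
$$\hat C\ \ge\ \omega\bar F(y)\ \ge\ 2a\min(y,a).$$
*In each case, the first inequality is an equality if both ends of the arc have height at most $5a^2$.*

**Proof.** The term $\psi$ vanishes at both ends of a regular arc. The function $\bar F-F$ is nondecreasing, and it is zero up to $5a^2$. Therefore
$$\alpha(\theta)\ge\frac{\bar F(\theta)-\bar F(\theta+u)}u,\qquad \delta(\theta)\ge\frac{\bar F(\theta-a)-\bar F(\theta)}a,$$
with equality for heights up to $5a^2$. Substituting in Table 2 gives the first inequality in each case.

The slope of $F$ is at most $-0.9a^2$ beyond $\varphi_e$. Thus $F(\varphi_e)-\bar F(\theta)\ge0.9a^2\min(\theta-\varphi_e,a)$, and (5) gives the bounds for a turn. For $y\le a$ we have $F(y)\ge2a^2y$. For $y\ge a$, concavity gives $\bar F(y)\ge\min(F(a),F(5a^2))\ge2a^3$. This proves the bound for a landing. □

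**Property 5.** *Every arc that is not regular has $\hat C\ge a^2/2$.*

**Proof.** We first treat the arcs whose quantities all belong to $\{0,B,2B,3B,P\}$. By (8), it is sufficient that $C\ge40a^3=B/25$.

*(a) The production does not take place in exactly one named period.* Without production, $s\ge3B-u$ and $C\ge B/2-u$. If an unnamed period is used, $C\ge B/2$. If two named periods are used, at most one is late, and (6) gives $C\ge B/10$.

In the next three cases, a single period produces a quantity $x$.

*(b) The period is early.* Here $C=\alpha(s)+(x-3B)/10+a^2\varepsilon(x)$. If $x=P$, then $C\ge(B-r)/10-4a^2$. If $x\le2B$, feasibility requires $s\ge3B-u-x$, so $C\ge0.9B-u-4a^2$. If $x=3B$ and $s\ge B/5$, then $C\ge B/5-4a^2$. All these bounds exceed $B/25$. The remaining arcs are climbs.

*(c) The period is that of rule $e$.* Feasibility requires $s\ge\varphi_e$, and (6) gives $C\ge s+2a^3$. We may assume $s<B/5$, which forces $x\ge3B$. If $x=P$, the arc is a turn. If $x=3B$, it has the same ends as a climb and costs at least $2a^3$ more, so $\hat C\ge2a^3$.

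*(d) The period is late.* The tail must be high. Let $\theta$ be its height. We have $C\ge\delta(\theta)-a^2r$, so we may assume $\theta<B/5$. The potential of the tail is then at most $-a^2r$, and
$$\hat C\ge\pi(\text{head})-4a^2 .$$
If the head has height at least $B/2$, its potential is at least $15a^3$, which is enough.

The final stock is $o_2+(\theta-a)+(x-2B)$ in block 1, and $(\theta-a)+(x-2B)$ in block 2. Checking the four values of $x$ shows that the head has height less than $B/2$ only for descents, for landings, and for $x=B$ in block 1. In this last case $C=\delta(\theta)$ and the head is low, with nonnegative potential. Hence $\hat C\ge a^2r-4a^2\ge a^2/2$.

*(e) Other quantities.* By Property 4 and the cases above, every arc with quantities in $\{0,B,2B,3B,P\}$ has $\hat C\ge-16a\Gamma$. Take any other arc, and raise each $x_t$ to $\min(B\lceil x_t/B\rceil,P)$. This gives a feasible arc of the previous kind with the same setups. Each added unit lowers (7) by at least $a^2-1$. By (8), it raises the potential of the head by at most $3a+1$. At least one unit is added, so the original arc has
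$$\hat C\ge-16a\Gamma+a^2-3a-2\ge a^2/2 .\qquad\square$$

**Proof of Theorem 2.** Membership is Property 2. Call *zigzag* a walk made of any number of climbs, one turn, any number of descents and one landing. Since $F$ is quadratic, for every $z$ we have
$$S_e-\omega F(\varphi_e+z)+\omega F(g_e+z)=\omega\big((\varphi_e-g_e)z+\mu uc_e\big)=\omega u\,(\ell_ez+\mu c_e).\tag{9}$$

Suppose that the machine has a negative cycle, and take the cycle given by Property 3. We replace each arc $g_e+z\to g'_e+z$ by a zigzag starting at the low vertex $(1,g_e+z)$. It makes $\ell_e$ climbs and reaches height $\varphi_e+z$. As $\ell_e$ is even, it is then in block 1 and can take turn $e$. The turn, the descents and the landing occupy $\ell_e+4$ blocks in total. This number is even, so the landing is in block 2. The final height is
$$\varphi_e+z-(\ell_e+4)a=g'_e+z .$$
The zigzags thus form a cycle, in which all heights are less than $5a^2$. Charge each landing to the zigzag that follows it. By the equality case of Property 4 and by (9), this cycle costs $\omega u$ times the perturbed cost of the machine cycle. It is negative.

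Conversely, suppose that the block graph has a negative cycle. By Properties 4 and 5, a negative reduced cost occurs only on a turn $e$ with $0\le\theta-\varphi_e<9\Gamma$, and it is at least $-16a\Gamma$. Since $m\le\Gamma$, the reduced costs have credit
$$\nu=144a\Gamma^3<a^2/2 .$$
Take a negative simple cycle. By Property 1, all its arcs have $\hat C<\nu$, so they are regular. The cycle contains a turn and is therefore a sequence of zigzags.

Consider one of them. Let it start at height $y$, make $\ell$ climbs, take turn $e$ at height $\varphi_e+z$ with $z\ge0$, and end at height $y'$. Both $y$ and $y'$ are reached by landings. Property 4 and $\hat C<\nu$ give
$$y,\,y'<72\Gamma^3,\qquad z<170\Gamma^3 .$$
From $y+\ell u=\varphi_e+z$ we get $(\ell-\ell_e)u=g_e+z-y$. The right side is less than $u$ in absolute value. Hence $\ell=\ell_e$ and $y=g_e+z$.

The turn is in block 1 and the landing in block 2, so the height falls by an even multiple of $a$. As $\ell_e$ is even,
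$$y'\equiv g_e+z+\ell_e(a+1)\equiv g_e+z+\ell_e\equiv g'_e+z\pmod{2a}.$$
Both $y'$ and $g'_e+z$ lie in $[0,a)$, so they are equal.

The zigzags therefore follow a cycle of the machine. By Property 4 and (9), the cost of our cycle is at least $\omega u$ times the perturbed cost of this machine cycle. That perturbed cost is negative, and Property 3 concludes the proof. □

### 6.3 Finite horizon

The results also apply to the usual finite horizon model, where the initial and final stocks are zero.

**Corollary 2.** *Consider CLSP-SW over $k$ identical seasons, with $k$ given in binary. Deciding whether the optimal cost is below a given bound is PSPACE-complete, under the restrictions of Theorem 1, of Corollary 1 or of Theorem 2.*

**Proof.** Stocks are at most $kD$, so a planning can be guessed period by period in polynomial space.

For hardness, take one of the instances above and scale its costs and $\lambda$ to integers. It satisfies $d_t\le P$, so lot-for-lot production is feasible. Let $A=\sum_{t=1}^np_t(d_t)$ be its cost per season. With $\Lambda$ as in Property 2, choose $k=\Lambda(\Lambda A+1)+1$ and the bound $k\lambda$. A planning of cost less than $k\lambda$ is a negative cycle of the season graph.

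Conversely, a negative simple cycle gives a periodic planning of length $k_0\le\Lambda$ and total cost at most $k_0\lambda-1$. Lower all its stocks until one of them is zero. Let $N=\lfloor(k-1)/k_0\rfloor$, so that $N>\Lambda A$ and $1\le k-Nk_0\le\Lambda$. Insert $N$ repetitions of the cycle, starting from its period of zero stock, at the matching period of a lot-for-lot planning of $k-Nk_0$ seasons. The total cost is at most $\Lambda A+N(k_0\lambda-1)<k\lambda$. □

## 7 Conclusion and perspectives

We have shown that lot sizing with equal length step-wise costs is PSPACE-complete when its data are periodic and given in binary. Table 3 lists the cases obtained. In each of them the batch size and the holding cost are constant, there is no unit production cost, and the demands and setup costs depend on the period.

*Table 3: Complexity of periodic CLSP-SW.*

| Capacity | Cost per batch | Complexity | Result |
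|---|---|---|---|
| $P=+\infty$ | period-dependent | PSPACE-complete | Theorem 1 |
| $P\bmod B=0$ | period-dependent | PSPACE-complete | Corollary 1 |
| $3B<P<4B$ | constant | PSPACE-complete | Theorem 2 |

The instances of the last row satisfy all the assumptions of the $\mathcal O(T^6)$ algorithm of Akbalik and Rapine. Unless P = PSPACE, no exact algorithm for them runs in time polynomial in $\log T$ and in the size of one season.

Our proofs do not cover a constant cost per batch when $P$ is infinite or a multiple of $B$. In that setting an order of full batches has no effect on the stock modulo $B$, and the periods no longer have different batch prices. Both of our constructions fail there, and we leave the complexity open. We also leave open whether Theorem 2 holds with two or three batches per period, or with a constant setup cost.

## References

Akbalik, A., C. Rapine. n.d. Polynomial time algorithms for constant capacitated lot sizing problems with equal length step-wise linear costs. Manuscript, LTM and G-SCOP, Grenoble.

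Akbalik, A., C. Rapine. 2012. Polynomial time algorithms for the constant capacitated single-item lot sizing problem with stepwise production cost. *Operations Research Letters* **40** 390–397.

Akbalik, A., C. Rapine. 2013. The single item uncapacitated lot-sizing problem with time-dependent batch sizes: NP-hard and polynomial cases. *European Journal of Operational Research* **229** 353–363.

Bouyer, P., N. Markey, M. Randour, K.G. Larsen, S. Laursen. 2018. Average-energy games. *Acta Informatica* **55** 91–127. arXiv:1512.08106.

Brahimi, N., N. Absi, S. Dauzère-Pérès, A. Nordli. 2017. Single-item dynamic lot-sizing problems: An updated survey. *European Journal of Operational Research* **263** 838–863.

Fearnley, J., M. Jurdziński. 2015. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* **243** 26–36. arXiv:1302.3109.

Florian, M., M. Klein. 1971. Deterministic production planning with concave costs and capacity constraints. *Management Science* **18** 12–20.

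Florian, M., J.K. Lenstra, A.H.G. Rinnooy Kan. 1980. Deterministic production planning: Algorithms and complexity. *Management Science* **26** 669–679.

Graves, S.C., J.B. Orlin. 1980. The infinite-horizon dynamic lot-size problem with cyclic demand and costs. Working paper OR 101-80, Massachusetts Institute of Technology.

Graves, S.C., J.B. Orlin. 1985. A minimum concave-cost dynamic network flow problem with an application to lot-sizing. *Networks* **15** 59–71.

Koca, E., H. Yaman, M.S. Aktürk. 2014. Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing* **26** 767–779.

Li, C.-L., V.N. Hsu, W.-Q. Xiao. 2004. Dynamic lot sizing with batch ordering and truckload discounts. *Operations Research* **52** 639–654.

Lippman, S.A. 1969. Optimal inventory policy with multiple set-up costs. *Management Science* **16** 118–138.

Mehiri, E.-M., N. Absi, E. Suzanne. 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

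Orlin, J.B. 1981. The complexity of dynamic languages and dynamic optimization problems. *Proceedings of the 13th ACM Symposium on Theory of Computing*, 218–227.

Pochet, Y., L.A. Wolsey. 1993. Lot-sizing with constant batches: Formulation and valid inequalities. *Mathematics of Operations Research* **18** 767–785.

Savitch, W.J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* **4** 177–192.

Stockmeyer, L.J., A.R. Meyer. 1973. Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing*, 1–9.

Wagner, H.M., T.M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Science* **5** 89–96.
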